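\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Cr}{\mathrm{Cr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Md}{\mathcal{M}_d}

\title{The Curse of Dimensionality in the Batch Size for\\ Training Neural Networks with Sliced Wasserstein Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
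The squared Sliced Wasserstein (SW) distance between minibatches is a common loss for generative networks, in part because SW has a dimension-free sample complexity. \citet{tanguy} proved that Stochastic Gradient Descent (SGD) approaches the flows and critical points of the expected minibatch loss. We determine how accurately this loss specifies the data distribution. For every dimension $d\ge3$ and batch size $n\ge2$, we construct two smooth densities with second moments at most one, at $1$-Wasserstein distance at least $(d\log n)^{-C}n^{-2/(d-1)}$, whose losses differ only by a constant, for every network and every law of the slices. Conversely, two targets with this property are always within $Cn^{-2/(d+1)}$. Here $C$ is an absolute constant. Accuracy $\varepsilon$ therefore requires batches of size $\varepsilon^{-d/2+O(1)}$, even with unlimited data, exact optimisation and debiasing. If the loss is known only to polynomial precision, the critical size becomes $\varepsilon^{-d+O(1)}$, the sample complexity of the unsliced distance. We also show that the effect occurs for standard targets: for radial data in odd dimension, every minimiser is carried by at most $(d-1)/2$ spheres outside the expected convex hull of a batch.
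\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Optimal Transport Losses in Generative Modelling}

For $p\ge1$, the $p$-Wasserstein distance between probability measures $\mu,\nu$ on $\R^d$ is given by
\[
\W_p^p(\mu,\nu):=\inf\left\{\E\|Z-Y\|^p\ :\ Z\sim\mu,\ Y\sim\nu\right\}.
\]
A generative Neural Network (NN) $T_u$ sends an input law $\mathbf x$ to the measure $\mu_u:=T_u\#\mathbf x$. Training looks for parameters $u$ such that $\mu_u$ is close to a data distribution $\nu$. Wasserstein distances are a natural way to express this goal \citep{arjovsky}, but they are hard to estimate: for $d\ge3$, the empirical measure of $n$ samples is typically at distance $n^{-1/d}$ from $\nu$ \citep{dudley}.

\subsection{Slicing and Minibatches as a Remedy}

Let $\sigma$ be the uniform law on $\Sph$, and let $\nu_\theta$ be the law of $\theta^\top Y$ for $Y\sim\nu$. The SW distance of \citet{rabin} is
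\[
\SW_p^p(\mu,\nu):=\int\W_p^p(\mu_\theta,\nu_\theta)\dd\sigma(\theta).
\]
It is computed by sorting, and its rate of estimation does not depend on $d$ \citep{nadjahi}. To train a network \citep{deshpande}, one draws at each step a direction, $n$ generated points $Z$ and $n$ data points $Y$. Writing $\gamma_Z,\gamma_Y$ for the two empirical measures, the function minimised by SGD is
\begin{equation}\label{eqn:loss}
F_\nu(u):=L_n(\mu_u,\nu),\qquad L_n(\mu,\nu):=\E_{Z\sim\mu^{\otimes n},\,Y\sim\nu^{\otimes n}}\,\SW_2^2(\gamma_Z,\gamma_Y).
\end{equation}
In general $\nu$ does not minimise $L_n(\cdot,\nu)$. The usual correction \citep{salimans,fatras} is the \emph{debiased} loss
\begin{equation}\label{eqn:debiased}
D_n(\mu,\nu):=L_n(\mu,\nu)-\tfrac12L_n(\mu,\mu)-\tfrac12L_n(\nu,\nu).
\end{equation}
Fresh batches give access to unlimited data, and each slice is one-dimensional. One may thus hope that a moderate batch size and a long training suffice to learn $\nu$ in any dimension. We show that they do not.

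\subsection{Related Works}

Building on \citet{bianchi}, \citet{tanguy} shows that small-step SGD approaches the sub-gradient flows of $F_\nu$. For discrete measures, a noised and projected variant approaches its critical points. \citet{le} proves that the sub-differentials of sampled losses converge to those of the exact loss as the sample size grows. The critical points of the exact loss are studied by \citet{vauthier} and by \citet{choi}, who construct stable spurious ones. The obstruction studied here is of another kind, since it persists under global optimisation.

The bias of minibatch Wasserstein gradients was pointed out by \citet{bellemare} and studied by \citet{fatras}. The closest result to ours is in \citet[Appendix H]{chalvidal}. On the real line, they express the debiased loss through order statistics, show that it has zeros other than the target, and show that it is within $O(1/n)$ of $\W_2^2$ for regular laws. Going further back, the expected order statistics of \emph{all} sample sizes determine a law on $\R$ \citep{hoeffding}, and the expected convex hulls of all sample sizes determine a law on $\R^d$ \citep{vitale}. Our results may be read as a quantitative form of Vitale's theorem for samples of size at most $n$. To our knowledge, no lower bound with a dimension-dependent exponent was known for this problem.

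It is classical that SW controls the Wasserstein distance only with a H\"older exponent that depends on $d$ (see \citet{bonnotte} for the first such bound). Such comparisons concern the error left by a small positive loss, and this error disappears as the optimisation becomes exact. They impose nothing on the batch size. The energy distance \citep{szekely}, for instance, is also a weak metric, yet batches of size two give an unbiased loss whose only minimiser is $\nu$.

\subsection{Contributions}

Let $\Md$ be the set of probability measures on $\R^d$ with $\int\|y\|^2\dd\nu\le1$. We measure the resolution of the minibatch loss at tolerance $\delta\ge0$ by
\[
\mathcal E_n(\delta):=\sup\left\{\W_1(\mu,\nu)\ :\ \mu,\nu\in\Md,\ D_n(\mu,\nu)\le\delta^2\right\}.
\]
Throughout, $d\ge3$ and $n\ge2$. The letter $C$ denotes an absolute constant, which may change from line to line.

\paragraph{The Critical Batch Size Under Exact Optimisation} Our main result (Theorems~\ref{thm:exact} and~\ref{thm:upper}) is
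\begin{equation}\label{eqn:main}
(d\log n)^{-C}\,n^{-\frac2{d-1}}\ \le\ \mathcal E_n(0)\ \le\ C\,n^{-\frac2{d+1}}.
\end{equation}
The lower bound comes from two smooth targets whose losses \eqref{eqn:loss} differ by a constant. For every network, they have the same flows, critical points and minimisers (Corollary~\ref{cor:sgd}). For fixed $d$, the least batch size with $\mathcal E_n(0)\le\varepsilon$ thus lies between $\varepsilon^{-(d-1)/2+o(1)}$ and $(C/\varepsilon)^{(d+1)/2}$.

\paragraph{The Critical Batch Size Under Finite Precision} For $0<\delta\le1/n$, Theorems~\ref{thm:approx} and~\ref{thm:upper} give
\begin{equation}\label{eqn:main2}
\left(d\log\tfrac1\delta\right)^{-C}n^{-\frac1{d-1}}\ \le\ \mathcal E_n(\delta)\ \le\ C\,n^{-\frac1{d+1}},
\end{equation}
and the lower bound is realised by finite datasets. At any tolerance that is polynomial in $1/n$, the worst-case error has essentially the exponent $1/d$ that one obtains by memorising a single batch.

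\paragraph{Collapse for Standard Targets} Theorem~\ref{thm:collapse} describes the minimisers of $L_n(\cdot,\nu)$ for every radial target in odd dimension. For the uniform law on the unit ball, they miss the target by at least $n^{-4/(d+1)}/(64d^2)$. For the Gaussian law and $n\le e^{0.49d}$, they are asymptotically singular with respect to the target.

\section{What SGD Sees of the Data with SW as Loss}

For $\nu$ with a finite second moment, let $G^\nu_\theta$ and $Q^\nu_\theta$ be the distribution function and the quantile function of $\nu_\theta$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(0,1)$, so that $\W_2(\mu_\theta,\nu_\theta)=\|Q^\mu_\theta-Q^\nu_\theta\|_2$. Let $\Pi_n$ be the space of polynomials of degree at most $n$, and set
\[
B_k(s):=\sum_{j=k}^n\binom nj s^j(1-s)^{n-j},\qquad m_k^\nu(\theta):=\langle Q^\nu_\theta,B_k'\rangle\qquad(1\le k\le n).
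\]
Since $B_k'$ is the density of the $k$-th smallest of $n$ uniform variables, $m_k^\nu(\theta)$ is the expected $k$-th entry of a projected and sorted batch. The $B_k'$ form a basis of $\Pi_{n-1}$, and $0\le B_k'\le n$ on $[0,1]$.

Given a pair $(\mu,\nu)$ and a polynomial $P$, we define
\begin{equation}\label{eqn:Delta}
\Delta_\theta(P):=\int_\R\left[P(G^\mu_\theta(t))-P(G^\nu_\theta(t))\right]\dd t=\langle P',Q^\nu_\theta-Q^\mu_\theta\rangle.
\end{equation}
The equality is Fubini's theorem, as $Q(s)\le t$ is equivalent to $s\le G(t)$.

\begin{definition}
Two measures $\nu,\nu'$ are \emph{$\delta$-twins} at batch size $n$ if $|m_k^\nu(\theta)-m_k^{\nu'}(\theta)|\le\delta$ for all $k$ and all $\theta$. They are \emph{twins} if this holds with $\delta=0$, that is, if $Q^\nu_\theta-Q^{\nu'}_\theta$ is orthogonal to $\Pi_{n-1}$ for every $\theta$.
\end{definition}

\begin{prop}\label{prop:loss}
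For any $\theta$ and any law $\alpha$ on $\R$ with quantile function $Q^\alpha\in L^2$,
\begin{equation}\label{eqn:one_slice}
\E_Y\W_2^2(\alpha,(\gamma_Y)_\theta)=\|Q^\alpha\|_2^2+\|Q^\nu_\theta\|_2^2-2\sum_{k=1}^nm_k^\nu(\theta)\int_{(k-1)/n}^{k/n}Q^\alpha.
\end{equation}
Consequently,
\begin{align}
L_n(\mu,\nu)&=\int\Big(\|Q^\mu_\theta\|_2^2+\|Q^\nu_\theta\|_2^2-\frac2n\sum_km_k^\mu(\theta)m_k^\nu(\theta)\Big)\dd\sigma(\theta),\label{eqn:L}\\
D_n(\mu,\nu)&=\frac1n\sum_k\int\left(m_k^\mu(\theta)-m_k^\nu(\theta)\right)^2\dd\sigma(\theta).\label{eqn:D}
\end{align}
If $\nu,\nu'$ are twins, then $F_\nu-F_{\nu'}$ is constant. If they are $\delta$-twins and each $u\mapsto T_u(x)$ is $K$-Lipschitz, then $F_\nu-F_{\nu'}$ is $2K\delta$-Lipschitz.
\end{prop}

\begin{proof}
On $((k-1)/n,k/n]$, the quantile function of $(\gamma_Y)_\theta$ equals the $k$-th sorted projection. Expanding the square gives \eqref{eqn:one_slice}. Taking $\alpha=(\gamma_Z)_\theta$ and averaging gives \eqref{eqn:L}, and \eqref{eqn:D} follows. The last claims follow from \eqref{eqn:L}: sorting is $1$-Lipschitz for the maximum norm, so $u\mapsto m_k^{\mu_u}(\theta)$ is $K$-Lipschitz.
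\end{proof}

The $m_k^\nu$ are continuous in $\theta$, so $D_n(\mu,\nu)=0$ exactly when $\mu,\nu$ are twins. Twins at size $n$ are also twins at all smaller sizes. By \eqref{eqn:one_slice}, their losses still differ by a constant if one enlarges the generated batch, takes linear combinations of losses with data batches of size at most $n$, or draws the directions from another law.

\section{Construction of Approximate Twins}\label{sec:approx}

A spherical shell of thickness $\ell$ can be rearranged radially so that only the nearly tangent half-spaces notice the change. These cut off caps of mass $h\approx\ell^{(d-1)/2}$. The quantile functions therefore change only in windows of levels of width $h$, where a polynomial of high degree is close to a short Taylor expansion. Few conditions then remain, and we meet them with the Borsuk--Ulam theorem, in the manner of \citet{hobby}. Polynomials vary faster near $0$ and $1$, so we add two distant satellites that move the windows to the levels $1/4$ and $3/4$.

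We use three classical inequalities. By Bernstein's inequality, a polynomial of degree $D$ bounded by $1$ on $[-1,1]$ is bounded by $(r+\sqrt{1+r^2})^D\le e^{rD}$ on the complex disc $|z|\le r$. By Markov's inequality, $\sup|P'|\le2D^2\sup|P|$ on $[0,1]$. Finally,
\begin{equation}\label{eqn:cap}
\sigma(\omega_1\ge t)\le\tfrac12(1-t^2)^{(d-1)/2}\qquad(0\le t\le1),
\end{equation}
as one sees by substituting $v^2=t^2+(1-t^2)x^2$ in $\int_t^1(1-v^2)^{(d-3)/2}\dd v$.

Fix an integer $M\ge100d^2$, numbers $h\in(0,1]$ and $\eta\in[0,h/4]$, and a radial probability density $\beta$. We treat two geometries at once:
\begin{align*}
\text{\emph{satellite case}:}&\quad\kappa:=1/4,\quad\chi(\omega):=\left(1-(1-\omega_1^2)^M\right)^M;\\
\text{\emph{radial case}:}&\quad\kappa:=0,\quad\chi(\omega):=1.
\end{align*}
Let $\ell:=M^{-2}h^{2/(d-1)}$ and $N:=3M^4$. Cut $[1,1+\ell]$ into $N$ equal intervals. Let $\psi_i$ be the probability density obtained by rescaling the bump $e^{-1/(1-x^2)}\one_{|x|<1}$ to the middle third of the $i$-th interval. For $c\in[-1,1]^N$ with $\sum c_i=0$, let $\lambda_c$ be the law of $\omega/\rho$, where
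\[
(\omega,\rho)\sim\frac1N\sum_{i=1}^N(1+c_i\chi(\omega))\,\psi_i(\rho)\dd\sigma(\omega)\dd\rho.
\]
This is a probability measure on the unit ball, made of $N$ thin layers. With $\pi_\pm$ the translates of $\lambda_0$ by $\pm Me_1$, we set
\[
\nu_c:=(1-2\kappa-\eta)\lambda_c+\kappa(\pi_++\pi_-)+\eta\beta.
\]
All the $\nu_c$ are invariant under $y\mapsto-y$.

\begin{prop}\label{prop:shell}
There is a vector $c$ such that the pair $(\nu^+,\nu^-):=(\nu_c,\nu_{-c})$ has the following properties.
\begin{itemize}
\item[i)] $\W_1(\nu^+,\nu^-)\ge M^{-11}h^{2/(d-1)}$.
\item[ii)] Let $P$ be a polynomial that is $\Lambda$-Lipschitz on $[0,1]$, and bounded by $\Lambda$ on the complex discs of radius $h$ centred at $\kappa$ and $1-\kappa$. Then $|\Delta_\theta(P)|\le4\Lambda2^{-M}$ for every $\theta\in\Sph$.
\end{itemize}
\end{prop}

\begin{proof}
Let $b_c:=\frac1N\sum c_i\psi_i$, so that $\int|b_c|\le1$, and let $H_\theta(z):=\int\chi(\omega)\one_{\theta^\top\omega>z}\dd\sigma(\omega)$. Then
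\begin{equation}\label{eqn:halfspace}
(\lambda_c-\lambda_0)(\theta^\top y>t)=\int H_\theta(t\rho)\,b_c(\rho)\dd\rho.
\end{equation}
Given $\theta^\top\omega=v$, the coordinate $\omega_1$ is distributed as $v\theta_1+\sqrt{(1-v^2)(1-\theta_1^2)}\,\zeta$, where $\zeta$ has a fixed symmetric law. The odd moments of $\zeta$ vanish. Hence $\bar\chi(v,\theta_1):=\E[\chi(\omega)\mid\theta^\top\omega=v]$ is a polynomial of degree at most $2M^2$ in each variable, with values in $[0,1]$ on $[-1,1]^2$. For $z\in[-1,1]$,
\begin{equation}\label{eqn:H}
H_\theta(z)=a_d\int_z^1(1-v^2)^{(d-3)/2}\,\bar\chi(v,\theta_1)\dd v,
\end{equation}
with a normalising constant $a_d\le\sqrt d$. Moreover $H_\theta(z)=0$ for $z\ge1$.

\emph{Choice of $c$.} For $t\in[1-8\ell,1]$, put
\[
S_c(\theta_1,t):=(1-2\kappa-\eta)\,\lambda_c(\theta^\top y>t)+\eta\,\beta(y_1>t),\qquad I_j(c):=\int_{1-8\ell}^1S_c(\cdot,t)^j\dd t.
\]
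By \eqref{eqn:halfspace} and \eqref{eqn:H}, $I_1(c),\dots,I_M(c)$ are polynomials in $\theta_1$ of degree at most $2M^3$. Together they have $M(2M^3+1)$ coefficients, which are continuous in $c$. The conditions
\begin{equation}\label{eqn:moments}
\int\rho^j\,b_c(\rho)\dd\rho=0\qquad(0\le j<M^2)
\end{equation}
include $\sum c_i=0$, and define a subspace of dimension at least $N-M^2>M(2M^3+1)$. The Borsuk--Ulam theorem gives a vector $c$ in this subspace with $\max|c_i|=1$ and
\begin{equation}\label{eqn:BU}
I_j(c)=I_j(-c)\qquad(1\le j\le M).
\end{equation}

\emph{Proof of i).} If $\omega_1^2\ge1/(2d)$, then $(1-\omega_1^2)^M\le1/(2M)$, and so $\chi(\omega)\ge1/2$. Since $\E\omega_1^2=1/d$ and $\E\omega_1^4\le3/d^2$, the Paley--Zygmund inequality yields $\int\chi\dd\sigma\ge1/24$. Choose $i$ with $|c_i|=1$. The masses that $\nu^+$ and $\nu^-$ give to the $i$-th layer differ by at least $\frac14\cdot\frac2N\cdot\frac1{24}$, and distinct layers are at distance at least $\ell/(2N)$. Testing against $(\ell/(2N)-\mathrm{dist}(\cdot,\text{layer }i))_+$ gives $\W_1\ge\ell/(96N^2)$. This implies i), as $M\ge900$.

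\emph{Proof of ii).} Write $G^\pm$ for $G_\theta^{\nu^\pm}$. Since $G^\pm(-t)=1-G^\pm(t)$ and $P(1-\cdot)$ satisfies the same assumptions as $P$, it suffices to bound the part $t\ge0$ of \eqref{eqn:Delta} by $2\Lambda2^{-M}$. For $t\ge1$ we have $G^+=G^-$. Three cases remain.

(a) Let $0\le t\le1-8\ell$. By \eqref{eqn:H} and Bernstein's inequality, $H_\theta$ extends holomorphically to the open unit disc, where $|H_\theta|\le2^d6^{M^2}$. This disc contains the open disc of centre $t$ and radius $8\ell$, while $|t\rho-t|\le\ell$. Expand $H_\theta$ at $t$ in \eqref{eqn:halfspace}. The terms of order less than $M^2$ vanish by \eqref{eqn:moments}, and Cauchy's estimates bound the others by $2^{d+1}(6/8)^{M^2}\le2^{-M}$ in total. Thus $|G^+(t)-G^-(t)|\le2\cdot2^{-M}$.

(b) In the satellite case, let $t\in[1-8\ell,1]$ and $|\theta_1|\le1/(2\sqrt M)$. If $\theta^\top\omega>t\rho$, then $\|\omega-\theta\|\le4\sqrt\ell\le4/M$. Hence $\omega_1^2\le1/(2M)$ and $\chi(\omega)\le(M\omega_1^2)^M\le2^{-M}$. Again $|G^+(t)-G^-(t)|\le2\cdot2^{-M}$.

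(c) Otherwise $t\in[1-8\ell,1]$, and either there are no satellites or they project on opposite sides of $[-1,1]$. Then $G^\pm(t)=1-\kappa-S_{\pm c}(\theta_1,t)$, and \eqref{eqn:cap} gives
\[
0\le S_{\pm c}\le(16\ell)^{(d-1)/2}+\eta\le h/2.
\]
Within $h/2$ of $1-\kappa$, the polynomial $P$ differs by at most $\Lambda2^{-M}$ from its Taylor polynomial of degree $M$. By \eqref{eqn:BU}, that Taylor polynomial contributes zero to the integral over $[1-8\ell,1]$.

In each case the contribution to \eqref{eqn:Delta} is at most $2\Lambda2^{-M}$ times the length of the interval, which concludes the proof.
\end{proof}

The polynomials $B_k$ vary at scale $n^{-1/2}$ in the interior of $[0,1]$. This gives our first lower bound.

\begin{theorem}\label{thm:approx}
Let $0<\delta\le1/n$. There exist $\delta$-twins $\nu,\nu'$ at batch size $n$, each uniform on a finite subset of the unit ball, such that
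\[
\W_1(\nu,\nu')\ge\left(d\log\tfrac1\delta\right)^{-C}n^{-1/(d-1)}.
\]
\end{theorem}

\begin{proof}
Use the satellite case with $h:=1/(8\sqrt n)$, $\eta:=0$ and $M:=100d^2+\lceil\log_2(8n/\delta)\rceil$. If $z$ is within $h$ of $1/4$ or $3/4$, then
\[
|B_k(z)|\le(|z|+|1-z|)^n\le\left(1+8(\operatorname{Im}z)^2\right)^n\le2.
\]
Proposition~\ref{prop:shell} therefore applies to $B_k$ with $\Lambda=n$, and $\nu^\pm$ are $\delta/2$-twins by \eqref{eqn:Delta}. Shrink them by the factor $M+1$, so that they are carried by the unit ball. Finally, $m_k^\nu(\theta)$ is $n$-Lipschitz in $\nu$ for $\W_1$, so we may replace both measures by sufficiently close uniform measures on finite sets.
\end{proof}

By \eqref{eqn:D}, this proves the lower bound in \eqref{eqn:main2}.

\section{Construction of Exact Twins}\label{sec:exact}

We now take $h$ smaller, so that Proposition~\ref{prop:shell} controls all of $\Pi_n$, and we remove the remaining error by correcting each quantile function. The difficulty is that the corrected laws must still be the projections of a single positive measure. We use the following parameters, with $\eta:=h/4$:
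\begin{align*}
\text{satellite case:}&\quad h:=1/(4n),\quad\beta(y)\propto(1+\|y\|^2)^{-(d+3)/2};\\
\text{radial case:}&\quad h:=1/(4n^2),\quad\beta(y)\propto e^{-1/(4-\|y\|^2)}\one_{\|y\|<2}.
\end{align*}
The tail of $\beta$ will absorb the tail of a Radon inversion, once second moments are preserved. This device is used in the plane by \citet[Lemma 8]{choi}.

To keep track of derivatives, we adapt the vocabulary of \citet{colombeau}. Let $A:=d\log(nM)$. A smooth function of at most $d+1$ variables is \emph{moderate} if, for every $k\ge1$, its partial derivatives of order at most $k$ are bounded by $\exp((kA)^C)$. It is \emph{negligible} if they are bounded by $\exp((kA)^C-M/C)$. Here $C$ does not depend on $d,n,M,k$. Numbers are treated as constant functions, and functions of $\theta$ are extended $0$-homogeneously to $1/2<\|\theta\|<2$. The following rules are checked in Appendix~\ref{sec:proofs}.

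\begin{lemma}\label{lem:rules}\
\begin{itemize}
\item[i)] Moderate functions are stable under sums, products, compositions, and integration over sets of moderate measure. If $f\ge1/C$ is moderate, so are $1/f$ and $\sqrt f$. The product of a moderate function and a negligible function is negligible.
\item[ii)] If $e$ is moderate on $\Sph\times\R$ and $|\partial_te|\le1/2$, then the inverse of $t\mapsto t+e(\theta,t)$ is $t\mapsto t+\tilde e(\theta,t)$, with $\tilde e$ moderate and $\sup|\tilde e|=\sup|e|$.
\item[iii)] A moderate function on $\Sph$ or on $\Sph\times\R$ whose supremum norm is negligible is itself negligible.
\end{itemize}
\end{lemma}

\begin{prop}\label{prop:correction}
There is an absolute constant $C_0$ such that the following holds for $M:=\lceil(d\log n)^{C_0}\rceil$. The measure $\nu^-$ of Proposition~\ref{prop:shell} has a twin $\tilde\nu=\nu^++f(y)\dd y$, where $f$ is smooth, $|f|\le\eta\beta/2$, and $\W_1(\tilde\nu,\nu^+)\le\frac12\W_1(\nu^+,\nu^-)$. In the radial case, $f$ is radial.
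\end{prop}

\begin{proof}
We shall require, a bounded number of times, that a negligible quantity involving $O(d)$ derivatives be smaller than the inverse of a moderate number. Each requirement holds as soon as $M\ge A^C$, with $C$ independent of $C_0$. Since $A\le CC_0(d\log n)^2$ and $d\log n\ge2$, all of them hold for $C_0$ large enough.

Write $G^\pm_\theta,Q^\pm_\theta$ for the functions associated with $\nu^\pm$. The bump has $k$-th derivative at most $(Ck)^{2k}$. The compactly supported part of $\nu^\pm$ thus has a moderate density $p$, carried by a ball of radius $M+1$. Its projected density $\frac1{2\pi}\int\hat p(r\theta)e^{irt}\dd r$ is therefore moderate. In the satellite case, the projections of $\beta$ have density $\frac2\pi(1+t^2)^{-2}$. Hence $G^\pm$ is moderate on $\Sph\times\R$. Note also that $\nu^\pm$ has second moment at most $4M^2$.

\emph{Step 1: matching the expected order statistics.} Let $\varphi:[0,1]\to[0,1]$ be a moderate cutoff, symmetric about $1/2$. We take it to vanish within $1/(8n^2)$ of the endpoints, and to equal $1$ at distance at least $1/(4n^2)$ from them. Let $p_0,\dots,p_{n-1}$ be the orthonormal Legendre polynomials on $[0,1]$. As $\sup p_j^2=2j+1$, every $q\in\Pi_{n-1}$ satisfies $\sup|q|\le n\|q\|_2$, and so
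\[
\langle\varphi q,q\rangle\ge\tfrac12\|q\|_2^2.
\]
For $g\in L^1(0,1)$, there is consequently a unique $\mathcal Rg\in\varphi\,\Pi_{n-1}$ such that $g-\mathcal Rg$ is orthogonal to $\Pi_{n-1}$. The linear operator $\mathcal R$ commutes with $s\mapsto1-s$, and $\|\mathcal Rg\|_2\le2n\int|g|$. With $P_j(s):=\int_0^sp_j$, define
\[
w^0_\theta:=\mathcal R(Q^-_\theta-Q^+_\theta)=\sum_{j<n}\Delta_\theta(P_j)\,\mathcal Rp_j.
\]
We have $|P_j|\le1$ on $[0,1]$. It follows that $|P_j|\le e$ on the discs of Proposition~\ref{prop:shell}. In the satellite case this is Bernstein's inequality on $[0,1/2]$ and $[1/2,1]$, and in the radial case one applies Markov's inequality to each Taylor coefficient. Taking $\Lambda=2n^2$, we obtain $|\Delta_\theta(P_j)|\le8n^22^{-M}$.

The integrand in \eqref{eqn:Delta} is moderate and vanishes for $|t|\ge1$. By Lemma~\ref{lem:rules}, $\theta\mapsto\Delta_\theta(P_j)$ is negligible, uniformly in $j$. The $\mathcal Rp_j$ are moderate by Markov's inequality, so $w^0$ is negligible. In the radial case $w^0$ does not depend on $\theta$, and we set $w:=w^0$.

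\emph{Step 2: restoring the second moments in the satellite case.} Let $\tau:=(nM)^{-7}$, and let $v_0$ be a moderate probability density supported in $[\tau,2\tau]$. Put $v_1(s):=v_0(1-s)-v_0(s)$ and $v:=v_1-\mathcal Rv_1$. The function $v$ is moderate and orthogonal to $\Pi_{n-1}$. The tail of $\beta$ gives $1-G^+_\theta(t)\ge\eta/(Ct^3)$ for $t\ge1$, whence $Q^+_\theta(1-2\tau)\ge(nM)^2/C$. Therefore
\[
\langle Q^+_\theta,v\rangle\ge(nM)^2/C-\|Q_\theta^+\|_2\|\mathcal Rv_1\|_2\ge(nM)^2/C-8nM\ge1.
\]
By Chebyshev's inequality, $G_\theta^+(t)\in[\tau,1-\tau]$ forces $|t|<R:=2M\tau^{-1/2}$. The change of variable $s=G^+_\theta(t)$ then shows that
\[
X_\theta:=\langle Q^+_\theta+w^0_\theta,v\rangle\ge\tfrac12\ \text{ is moderate},\qquad E_\theta:=\langle2Q^+_\theta+w^0_\theta,w^0_\theta\rangle\ \text{ is negligible}.
\]
Set
\[
a_\theta:=\frac{-E_\theta}{X_\theta+\sqrt{X_\theta^2-\|v\|_2^2E_\theta}},\qquad w_\theta:=w^0_\theta+a_\theta v.
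\]
Then $w$ is negligible. Moreover $a_\theta^2\|v\|_2^2+2a_\theta X_\theta+E_\theta=0$, which means that $\|Q^+_\theta+w_\theta\|_2=\|Q^+_\theta\|_2$.

In both cases $w_\theta(s)$ is even in $\theta$ and odd about $s=1/2$, and
\begin{equation}\label{eqn:orth}
Q^+_\theta+w_\theta-Q^-_\theta\ \text{ is orthogonal to }\Pi_{n-1}\text{ for every }\theta.
\end{equation}

\emph{Step 3: the corrected projections.} Let $\Theta_\theta(t):=t+w_\theta(G^+_\theta(t))$. This is a negligible perturbation of the identity, hence an increasing diffeomorphism of $\R$. It is the identity for $|t|\ge R$. In the radial case we can take $R:=1$, because $G^+_\theta(-1)\le\eta<1/(8n^2)$.

The law $\Theta_\theta\#\nu^+_\theta$ has quantile function $Q^+_\theta+w_\theta$ and distribution function $G^+_\theta\circ\Theta_\theta^{-1}$. By Lemma~\ref{lem:rules}, the difference of densities
\[
g(\theta,t):=\partial_t\left(G^+_\theta\circ\Theta_\theta^{-1}-G^+_\theta\right)(t)
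\]
is negligible. It is supported in $|t|\le R$, is even in $t$ and in $\theta$, and has integral zero in $t$. In the satellite case, Step 2 also gives $\int t^2g(\theta,t)\dd t=0$.

\emph{Step 4: Radon inversion.} For $r\ge0$, let $\Psi(r\theta):=\int g(\theta,t)\cos(rt)\dd t$. The function $\Psi$ is real, even and rapidly decreasing. Its inverse Fourier transform $f$ is therefore real and smooth, and $\sup|f|$ is negligible.

In the radial case, $\Psi(\xi)=\int_{-1}^1g(t)\cos(t\|\xi\|)\dd t$ is entire of exponential type at most $1$. By the Paley--Wiener theorem, $f$ is supported in the unit ball, on which $1/\beta$ is bounded by a moderate number.

In the satellite case, the moments of $g(\theta,\cdot)$ of order at most $2$ vanish for all $\theta$. Taylor's formula for $\|\xi\|\le1$ and integration by parts for $\|\xi\|\ge1$ give a negligible number $\varepsilon_1$ such that
\[
|\partial^\alpha\Psi(\xi)|\le\varepsilon_1\|\xi\|^{-|\alpha|}\min\left(\|\xi\|^3,\|\xi\|^{-d-1}\right)\qquad(\xi\ne0,\ |\alpha|\le d+4).
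\]
Cut $\Psi$ by a smooth dyadic partition of unity generated by a moderate function, and integrate each piece by parts $d+4$ times. With negligible numbers $\varepsilon_2,\varepsilon_3$, we obtain
\[
|f(y)|\le\varepsilon_2\sum_{r\in2^{\mathbb Z}}\frac{\min(r^{d+3},r^{-1})}{(1+r\|y\|)^{d+4}}\le\varepsilon_3(1+\|y\|)^{-d-3}.
\]

In both cases $|f|\le\varepsilon_4\beta$ with $\varepsilon_4$ negligible, and in particular $|f|\le\eta\beta/2$. By the Fourier slice theorem, the projection of $f$ along $\theta$ is $g(\theta,\cdot)$. Thus $\tilde\nu:=\nu^++f\dd y$ is a probability measure with quantile functions $Q^+_\theta+w_\theta$. By \eqref{eqn:orth}, it is a twin of $\nu^-$. Finally, $\W_1(\tilde\nu,\nu^+)\le\int\|y\||f(y)|\dd y$ is negligible, while $1/\W_1(\nu^+,\nu^-)$ is moderate by Proposition~\ref{prop:shell}.
\end{proof}

We have $\W_1(\tilde\nu,\nu^-)\ge\frac12M^{-11}h^{2/(d-1)}$. In the satellite case, Step 2 shows that $\tilde\nu$ has the same second moment as $\nu^+$. Shrinking both measures by the factor $2M$ yields our main theorem.

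\begin{theorem}\label{thm:exact}
For every $d\ge3$ and $n\ge2$:
\begin{itemize}
\item[i)] there exist twins $\nu,\nu'\in\Md$ at batch size $n$, with smooth positive densities, such that
\[
\W_1(\nu,\nu')\ge(d\log n)^{-C}\,n^{-2/(d-1)};
\]
\item[ii)] there exist twins $\nu,\nu'$ at batch size $n$, with smooth radial densities supported in the unit ball, such that
\[
\W_1(\nu,\nu')\ge(d\log n)^{-C}\,n^{-4/(d-1)}.
\]
\end{itemize}
\end{theorem}

In particular, every batch size $n\le2^d$ admits twins at distance at least $d^{-C}$. Proposition~\ref{prop:loss} and the triangle inequality give the consequences for training. We write $\partial_C$ for the Clarke sub-differential.

\begin{corollary}\label{cor:sgd}
Let $\nu,\nu'$ be as in Theorem~\ref{thm:exact}. Consider any network and any input law for which $F_\nu$ is locally Lipschitz. Then $\partial_CF_\nu=\partial_CF_{\nu'}$. The two training problems have the same sub-gradient flows, the same critical points and the same minimisers, with or without constraints on $u$, and with or without debiasing. Each of these common solutions generates a law at distance at least $\frac12\W_1(\nu,\nu')$ from one of the two targets.
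\end{corollary}

Theorem 1 of \citet{tanguy} asks only that the target have compact support. Under its assumptions on the network and the input, the small-step SGD trajectories for the two targets of Theorem~\ref{thm:exact} ii) thus approach one and the same set of curves. Theorem 2 of that paper concerns finite datasets, such as those of Theorem~\ref{thm:approx}. For these and a $K$-Lipschitz network, $\partial_CF_\nu(u)$ and $\partial_CF_{\nu'}(u)$ are within Hausdorff distance $2K\delta$ for all $u$.

\section{Recovery Guarantees for the Debiased Loss}\label{sec:upper}

We now show that no construction can do much better. The argument goes through the sliced Cram\'er distance
\[
\Cr^2(\mu,\nu):=\int\int_\R\left(G^\mu_\theta(t)-G^\nu_\theta(t)\right)^2\dd t\dd\sigma(\theta),
\]
which we bound by blurring the levels $s\in[0,1]$ with a polynomial kernel.

\begin{prop}\label{prop:kernel}
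Let $(U_s)_{s\in[0,1]}$ be random variables in $[0,1]$ with $\E(U_s-s)^2\le a\,s(1-s)$. Suppose that $P_z(s):=\mathbb P(U_s>z)$ belongs to $\Pi_n$ for each $z$. Then, for $\mu,\nu\in\Md$,
\[
\Cr^2(\mu,\nu)\le4a+4\int\int_0^1|\Delta_\theta(P_z)|\dd z\dd\sigma(\theta).
\]
\end{prop}

\begin{proof}
Fix $\theta$, and write $G_1:=G^\mu_\theta$ and $G_2:=G^\nu_\theta$. Let $0<s_1<s_2<1$ and $P:=P_{(s_1+s_2)/2}$. By monotonicity, the length of $\{t:G_1(t)<s_1,\ G_2(t)\ge s_2\}$ is the positive part of $\int(\one_{G_2\ge s_2}-\one_{G_1\ge s_1})\dd t$. Since $0\le P\le1$, this length is at most
\[
|\Delta_\theta(P)|+\int P(G_1)\one_{G_1<s_1}\dd t+\int(1-P(G_2))\one_{G_2\ge s_2}\dd t.
\]
We integrate over $s_1<s_2$. The triangle $\{s<s_1<s_2,\ s_1+s_2<2U\}$ has area $(U-s)_+^2$, and the last term is symmetric. Hence
\[
\frac12\int(G_2-G_1)_+^2\dd t\le\int_0^1|\Delta_\theta(P_z)|\dd z+\int\E(U_{G_1}-G_1)_+^2\dd t+\int\E(G_2-U_{G_2})_+^2\dd t.
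\]
Add the same inequality with $G_1$ and $G_2$ exchanged. The result follows from $\int G_i(1-G_i)\dd t\le1$, which holds because this integral is at most the first absolute moment.
\end{proof}

The choice $U_s\sim\mathrm{Bin}(n,s)/n$ gives $a=1/n$. Better kernels exist: the next lemma is a known fact on positive polynomial operators \citep{gavrea}. The lemma after it is a variant of known comparisons between the energy distance and $\W_1$ \citep{modeste,hagemann}, under a second moment bound and with an absolute constant. Both are proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:jackson}
There is a family $(U_s)$ as in Proposition~\ref{prop:kernel} with $a=C/n^2$.
\end{lemma}

\begin{lemma}\label{lem:cramer}
For $\mu,\nu\in\Md$, one has $\W_1(\mu,\nu)\le C\,\Cr(\mu,\nu)^{2/(d+1)}$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For all $\mu,\nu\in\Md$,
\[
\W_1(\mu,\nu)\le C\left(\frac1n+\sqrt{D_n(\mu,\nu)}\right)^{1/(d+1)}.
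\]
If moreover $\mu$ minimises $D_n(\cdot,\nu)$, that is, if $D_n(\mu,\nu)=0$, then $\W_1(\mu,\nu)\le Cn^{-2/(d+1)}$.
\end{theorem}

\begin{proof}
For the binomial kernel, $P_z=B_k$ when $(k-1)/n\le z<k/n$. Proposition~\ref{prop:kernel}, \eqref{eqn:D} and the Cauchy--Schwarz inequality give $\Cr^2\le4/n+4\sqrt{D_n}$. If $D_n=0$, then $\Delta_\theta$ vanishes on $\Pi_n$, and the kernel of Lemma~\ref{lem:jackson} gives $\Cr^2\le C/n^2$. Lemma~\ref{lem:cramer} concludes in both cases.
\end{proof}

This completes the proof of \eqref{eqn:main} and \eqref{eqn:main2}.

\begin{remark}\label{rem:plain}
Let $\nu$ be carried by the unit ball, and let $\mu$ minimise the plain loss $L_n(\cdot,\nu)$ over $\Md$. By convexity, $\SW_2^2(\mu,\nu)\le L_n(\mu,\nu)\le L_n(\nu,\nu)$. The last term is at most $4/\sqrt n$, since $\W_2^2\le2\W_1$ on $[-1,1]$. As $\Cr^2\le\SW_1\le\SW_2$, Lemma~\ref{lem:cramer} gives $\W_1(\mu,\nu)\le Cn^{-1/(4(d+1))}$. Together with Theorem~\ref{thm:exact} ii), this shows that the batch size required by the plain loss on the unit ball is $\varepsilon^{-\Theta(d)}$.
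\end{remark}

\section{Collapse of the Minimisers for Radial Targets}\label{sec:collapse}

Twins are designed for a given batch size. We now show that the plain loss also suffers from the dimension on fixed and familiar targets. If $\nu$ is radial, the numbers $m_k:=m_k^\nu(\theta)$ do not depend on $\theta$. The expected convex hull of a batch, whose support function is $\theta\mapsto m_n^\nu(\theta)$, is then the closed ball of radius $m_n$.

\begin{theorem}\label{thm:collapse}
Let $d\ge3$ be odd, and let $\nu$ be radial with a finite second moment. Then $L_n(\cdot,\nu)$ attains its minimum among probability measures with a finite second moment. On $\{\|y\|>m_n\}$, every minimiser $\mu$ is carried by at most $(d-1)/2$ spheres centred at $0$. In particular:
\begin{itemize}
\item[i)] if $\nu$ is uniform on the unit ball, then $\W_1(\mu,\nu)\ge n^{-4/(d+1)}/(64d^2)$;
\item[ii)] if $\nu=\mathcal N(0,I_d)$, then the total variation distance between $\mu$ and $\nu$ is at least $\nu(\|y\|^2>2\log n)$. This tends to $1$ when $d\to\infty$ with $n\le e^{bd}$, for any fixed $b<1/2$.
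\end{itemize}
\end{theorem}

\begin{proof}
Let $q:=\frac1n\sum_km_kB_k'$. This is the Bernstein polynomial of a non-decreasing sequence, so it is non-decreasing and at most $m_n$. It is also odd about $1/2$. Let $\alpha$ be the law with quantile function $q$. By \eqref{eqn:L}, $L_n(\mu,\nu)$ equals $\int\W_2^2(\mu_\theta,\alpha)\dd\sigma(\theta)$ up to a constant. This functional controls the second moment and is weakly lower semicontinuous, so a minimiser exists. It is also convex and rotation-invariant. The rotational average of a minimiser is thus a minimiser with the same law of the norm, and we may assume that $\mu$ is radial.

Let $Z\sim\mu$. The distribution function $G$ of $\theta^\top Z$ is continuous away from $0$. On $\{Z\ne0\}$, the optimal coupling with $\alpha$ sends $\theta^\top Z$ to $q(G(\theta^\top Z))$. Let $\psi(t):=t-q(G(t))$, which is odd and continuous on $\R\setminus\{0\}$. Keep these couplings, and replace $Z$ by $(1+\varepsilon g(\|Z\|))Z$ with $g$ bounded and measurable. The resulting cost bounds the functional from above, with equality at $\varepsilon=0$, so its derivative at $0$ vanishes. As $g$ is arbitrary, almost every non-zero value $r$ of $\|Z\|$ satisfies $\int\theta_1\psi(r\theta_1)\dd\sigma(\theta)=0$.

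With $j:=(d-1)/2$, the substitution $x=r^2\theta_1^2$ turns this equation into $V(r^2)=0$, where
\[
V(z):=\int_0^z\psi(\sqrt x)\,(z-x)^{j-1}\dd x.
\]
Since $j$ is an integer, $V^{(j)}(z)=(j-1)!\,\psi(\sqrt z)$, which is positive for $\sqrt z>m_n$. By Rolle's theorem, $V$ has at most $j$ zeros in $(m_n^2,\infty)$. This is the main claim.

For i), a coordinate of the uniform law on the ball is distributed as a coordinate on $\mathbb S^{d+1}$. By \eqref{eqn:cap} in dimension $d+2$, it exceeds $1-\frac12n^{-2/(d+1)}$ with probability at most $1/(2n)$. Hence $m_n\le1-\frac14n^{-2/(d+1)}$. Let $l:=n^{-2/(d+1)}/(4d)$. On $[1-l,1]$, the law of the norm under $\nu$ has density at least $3d/4$, and the radii charged by $\mu$ cut this interval into at most $j+1$ pieces. Testing against the sum of the tent functions of slope $1$ over these pieces gives
\[
\W_1(\mu,\nu)\ge\frac{3d}4\cdot\frac{l^2}{4(j+1)}\ge\frac{l^2}4.
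\]
For ii), we have $m_n\le\sqrt{2\log n}$, and $\nu$ gives no mass to spheres. The limit follows from the law of large numbers.
\end{proof}

For $n=2$, the functional is an attractive-repulsive interaction energy, for which spherical minimisers are known \citep{frank}. Theorem~\ref{thm:collapse} concerns global minimisers over all measures, so a more expressive network does not remove the collapse.

\section{Conclusion and Outlook}

The minibatch $\SW_2^2$ loss determines the data only up to a Wasserstein error whose exponent lies between $2/(d+1)$ and $2/(d-1)$. At polynomial precision, the exponent lies between $1/(d+1)$ and $1/(d-1)$. The dimension-free sample complexity of SW therefore does not lead to a dimension-free batch size.

These results have limitations. The bounds \eqref{eqn:main} and \eqref{eqn:main2} are worst-case statements, we have not optimised the power of $d\log n$, and we do not close the gap between $d-1$ and $d+1$. Our exact twins with the best exponent have polynomial tails, and with compact support we lose a factor two in the exponent. For the exact minimisers of the plain loss, Remark~\ref{rem:plain} gives the exponent only up to a constant factor. The lower bounds concern the expected loss, which governs SGD as the step tends to zero, and they do not constrain algorithms that extract more from the individual samples. Finally, our proof of Theorem~\ref{thm:collapse} does not extend to even dimensions.

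The obstruction is tied to the quadratic cost, for which the expected gradient involves only the means of the order statistics. For orders $1\le p<2$, the debiased loss identifies the target at every batch size (Appendix~\ref{sec:other_p}). A natural next question is whether SGD on these losses keeps the good practical behaviour of $\SW_2^2$.

\appendix

\section{Table of Notations}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$d,\ n$ & data dimension, batch size\\
$\Md$ & probability measures on $\R^d$ with second moment at most $1$\\
$L_n,\ D_n,\ F_\nu$ & minibatch loss, debiased loss, loss in the network parameters\\
$G^\nu_\theta,\ Q^\nu_\theta$ & distribution and quantile functions of the projection $\nu_\theta$\\
$m_k^\nu(\theta)$ & expected $k$-th sorted projection of a batch\\
$\Pi_n,\ B_k$ & polynomials of degree at most $n$, binomial tail polynomials\\
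$\Delta_\theta(P)$ & difference between two projections tested by $P$, see \eqref{eqn:Delta}\\
$\ell,\ h,\ M$ & shell thickness, width of the window of levels, order of cancellation\\
$\kappa,\ \eta,\ \beta$ & mass of a satellite, mass and density of the background\\
$\Cr$ & sliced Cram\'er distance\\ \hline
\end{tabular}
\end{center}

\section{Postponed Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
By induction on $k$, a derivative of order $k$ of a product, composition, reciprocal or square root is a sum of at most $(Cdk)^{Ck}$ terms. Each term is a product of at most $Ck$ factors, which are derivatives of order at most $k$ of the given functions or are bounded by $C$. Such a sum is at most $\exp((kA)^C)$ after enlarging $C$. In a product with a negligible function, each term carries the additional factor $e^{-M/C}$. This proves i).

The same count proves ii). Indeed, the derivatives of the inverse map are obtained by applying to the function $t$ the vector fields $(1+\partial_te)^{-1}\partial_t$ and $\partial_{\theta_i}-\partial_{\theta_i}e\,(1+\partial_te)^{-1}\partial_t$. The equality of the suprema follows from $\tilde e(\theta,t+e(\theta,t))=-e(\theta,t)$.

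For iii), multiply by a moderate cutoff in $\|\theta\|$ to obtain a function on the whole space. Let $N_k$ be the largest supremum norm of its partial derivatives of order $k$. Landau's inequality along coordinate lines gives $N_k^2\le2N_{k-1}N_{k+1}$. Hence $N_k\le2^{k^2}\sqrt{N_0N_{2k}}$, which is a negligible bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jackson}]
Let $m:=\lceil n/4\rceil$, and write $s=\sin^2(\phi/2)$ with $\phi\in[0,\pi]$. Let $\xi\in[-\pi,\pi]$ have the Jackson density, proportional to $(\sin(m\xi/2)/\sin(\xi/2))^6$. This density is at most $Cm\min(1,|m\xi|^{-6})$, so $\E\xi^2\le Cm^{-2}$ and $\E\xi^4\le Cm^{-4}$. The variable $V_s:=\sin^2((\phi+\xi)/2)$ satisfies $|V_s-s|\le\sqrt{s(1-s)}\,|\xi|+\xi^2$, whence
\[
\E(V_s-s)^2\le C\left(s(1-s)m^{-2}+m^{-4}\right).
\]
Moreover $\mathbb P(V_s>z)$ is an even trigonometric polynomial in $\phi$ of degree at most $3(m-1)$. It is thus a polynomial in $s$ of degree at most $3(m-1)$.

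To correct the endpoints, let
\[
J(s):=(1-s)\left(\frac{\sin(m\phi/2)}{m\sin(\phi/2)}\right)^2.
\]
Then $J\in\Pi_m$, $J(0)=1$ and $0\le J(s)\le(1-s)\min(1,1/(m^2s))$. Markov's inequality gives $1-J(s)\le2m^2s$. Let $U_s$ equal $0$ with probability $J(s)$, equal $1$ with probability $J(1-s)$, and equal an independent copy of $V_s$ otherwise. The last case has probability at most $2m^2\min(s,1-s)$. Each of the three cases therefore contributes at most $Cs(1-s)/m^2$ to $\E(U_s-s)^2$. Finally, $\mathbb P(U_s>z)$ has degree at most $4m-3\le n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cramer}]
Let $v_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball. Plancherel's theorem on each line gives
\[
\Cr^2(\mu,\nu)=\frac1{\pi dv_d}\int_{\R^d}|\hat\mu(\xi)-\hat\nu(\xi)|^2\,\|\xi\|^{-d-1}\dd\xi.
\]
The uniform law on the unit ball has Fourier transform $\Gamma(\frac d2+1)(2/\|\xi\|)^{d/2}J_{d/2}(\|\xi\|)$, where the Bessel function satisfies $|J_{d/2}|\le1$. Its modulus is at most $\min(1,(d/\|\xi\|)^{d/2})\le(d/\|\xi\|)^{(d-1)/2}$. Let $g$ be $3$-Lipschitz and supported in a ball of radius $R$, and let $g^r$ be its average over balls of radius $r$. By the Cauchy--Schwarz inequality,
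\begin{equation}\label{eqn:smooth}
\Big|\int g^r\dd(\mu-\nu)\Big|\le(d/r)^{\frac{d-1}2}\sqrt{\pi dv_d}\,\|\nabla g\|_{L^2}\,\Cr\le C^dR^{\frac d2}r^{-\frac{d-1}2}\,\Cr.
\end{equation}

Now let $f$ be $1$-Lipschitz with $f(0)=0$. Use the radial piecewise affine partition of unity with nodes $1,2,4,\dots$ to write $f=\sum_{j\ge0}f_j$. Each $f_j$ is $3$-Lipschitz and vanishes for $\|y\|\ge2^{j+1}$. For $j\ge1$, it also vanishes for $\|y\|\le2^{j-1}$. We claim that for all $r>0$,
\[
\Big|\int f_j\dd(\mu-\nu)\Big|\le Cr4^{-j}+C^d2^{jd/2}r^{-(d-1)/2}\,\Cr.
\]
If $r\le2^{j-2}$, then $f_j-f_j^r$ is bounded by $3r$, and by Chebyshev's inequality it vanishes outside a set of $(\mu+\nu)$-mass at most $C4^{-j}$. The claim then follows from \eqref{eqn:smooth}. If $r>2^{j-2}$, the left-hand side is at most $C2^{-j}\le Cr4^{-j}$.

Optimising in $r$ gives the bound $C\,2^{-j(d-2)/(d+1)}\,\Cr^{2/(d+1)}$. Since $(d-2)/(d+1)\ge1/4$, these bounds are summable in $j$, uniformly in $d$. Kantorovich--Rubinstein duality concludes the proof.
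\end{proof}

\section{Other Sliced Wasserstein Orders}\label{sec:other_p}

For $1\le p<2$, define $D_n^{(p)}$ as in \eqref{eqn:debiased}, with $\SW_p^p$ in place of $\SW_2^2$. For laws $\alpha,\alpha'$ on $\R$ with finite $p$-th moments, the energy distance of order $p$ \citep{szekely} is
\[
e_p(\alpha,\alpha'):=-\frac12\iint|s-t|^p\dd(\alpha-\alpha')(s)\dd(\alpha-\alpha')(t)=c_p\int_\R\frac{|\hat\alpha(r)-\hat\alpha'(r)|^2}{|r|^{1+p}}\dd r,\qquad c_p>0.
\]

\begin{prop}
Let $1\le p<2$ and $\mu,\nu\in\Md$. At every batch size, $D_n^{(p)}(\mu,\nu)\ge\int e_p(\mu_\theta,\nu_\theta)\dd\sigma(\theta)$. In particular, $\nu$ is the only minimiser of $D_n^{(p)}(\cdot,\nu)$, and $\W_1(\mu,\nu)\le C\,D_n^{(1)}(\mu,\nu)^{1/(d+1)}$.
\end{prop}

\begin{proof}
Let $\mu_{\theta,k}$ and $\nu_{\theta,k}$ be the laws of the $k$-th sorted projections. Sorting is optimal for the cost $|s-t|^p$, so $D_n^{(p)}=\frac1n\sum_k\int e_p(\mu_{\theta,k},\nu_{\theta,k})\dd\sigma(\theta)$. We have $\frac1n\sum_k\mu_{\theta,k}=\mu_\theta$, and likewise for $\nu$, so Jensen's inequality gives the first claim. Uniqueness follows from the Cram\'er--Wold theorem. For $p=1$ the lower bound equals $\Cr^2(\mu,\nu)$, and Lemma~\ref{lem:cramer} applies.
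\end{proof}

\end{document}
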